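# Limits of Error Feedback for Graph Filtering with Random Node-Asynchronous Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback lets each node of a quantized graph filter cancel the errors it has sent. Under random asynchronous updates, however, a node does not know who has absorbed those errors. This paper determines the cost of that ignorance and how much of the update schedule a node must observe to avoid it. When nodes observe only their own updates, we find the exact minimum noise gain on every undirected graph, over all error feedback rules, including nonlinear rules with unlimited memory. On $\Delta$-regular graphs it is of order $(1+(1-p)g)/\Delta$ for poles near one, where $p$ is the update probability and $g$ is the mean diagonal entry of the Green function. Memory therefore improves on the best memoryless design by a factor proportional to the degree, but cannot keep the gain bounded when $p<1$. If nodes observe the schedule within $R$ hops on a $d$-dimensional torus, the optimal gain is of order $1+gR^{-(d+4)}$. On a long cycle with a separate message on each link, the power of $R$ is replaced by $\exp(-\Theta(\log^2R))$.

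## I. Introduction

Infinite impulse response (IIR) graph filters are computed by repeated exchanges between neighboring nodes. In large networks the messages are quantized, and the nodes may update at random times. The recursion amplifies the quantization noise, and the amplification grows as a pole approaches the unit circle.

Zheng, Liu, Lou, Vlaski and Al-Naffouri [1] reduce this noise by quantitative error feedback (QEF): each node subtracts an optimized multiple of its latest quantization error. They derive the best multiplier for synchronous and for asynchronous filters. In their asynchronous experiment, whose pole is far from the unit circle, the update probability has little effect on the noise floor.

Cancellation requires the sender to predict the effect of its error, and under asynchrony that effect depends on which other nodes happen to update. This suggests a question: *how much noise can any local error feedback remove from an asynchronous filter, and how far must a node see the schedule to keep the noise bounded?*

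The mechanism behind our answer is that random updates turn shaped noise back into white noise. A node can cancel the noise regenerated at nodes it observes. Its corrections, however, travel through the same random network and regenerate more noise.

### A. Related Works

*1) Error feedback in digital and graph filters:* High-order error feedback and the log-integral limit of noise shaping are classical for deterministic filters [4], [5]. Quantized graph filters are analyzed in [3], and the asynchronous recursion is due to Teke and Vaidyanathan [2]. The closest result to ours is [1, Theorem 5], which optimizes one coefficient per node. We know of no earlier lower bound for general error feedback in this recursion.

*2) Quantized and randomized consensus:* In synchronous consensus, subtracting one's own quantization error preserves the average [6]. Many randomized schemes preserve it only in expectation, and Frasca and Hendrickx [7] bound the resulting drift. Additive noise in randomized consensus is studied in [8]. These works analyze given algorithms, whereas we optimize over all feedback rules.

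*3) Limits of local control:* Dimension-dependent noise amplification on lattices is known for static and dynamic controllers facing external disturbances [9], [10], and under multiplicative noise [11]. Here each node knows its disturbance exactly, and the obstruction disappears under synchrony.

We borrow several tools. Random switching is written as a mean system plus white noise [12], and controllers are parametrized by their disturbance responses [13]. Our last theorem uses Bode's integral inequality and Herrmann's maximally flat polynomials [14].

### B. Paper Contributions

1. We give the exact optimal noise gain when nodes observe only their own updates, for every symmetric shift and every stable real or complex pole (Theorem 1). On regular graphs it improves on QEF by a factor at least of order $p\Delta$ near the stability boundary (Corollary 1).
2. We determine the optimal gain on tori, up to constants, as a function of the observation radius (Theorem 2).
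3. We prove that separate link messages on a cycle give a quasi-polynomial decay in the radius, and that no rule does better (Theorem 3).

### C. Organization and Notation

Section II defines the model. Sections III and IV treat general graphs and lattices. Section V gives examples, Section VI concludes, and the Appendix contains the proofs.

The $i$-th standard basis vector is $e_i$, and $\operatorname{Diag}(W)$ is the diagonal part of $W$. Norms are Euclidean or spectral. The norm of a power series in $\zeta$ is the $\ell^2$ norm of its coefficients. On the unit circle we write $\zeta=e^{\mathrm i\theta}$ with $|\theta|\le\pi$. Logarithms are natural, and $\log_+=\max(\log,0)$.

## II. Asynchronous Recursion and Local Error Feedback

### A. Graph Filtering with Random Updates

Let $S$ be a real symmetric shift operator on a graph with $N$ nodes. Let $A=\psi S$, where $\psi\in\mathbb C$ and $\|A\|<1$. One branch of the asynchronous filter is
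$$w_{t+1}=w_t+P_{t+1}(Aw_t+\varphi x-w_t).$$
The matrices $P_t$ are diagonal. Their entries $P_{k,t}$ are independent Bernoulli variables with mean $p\in(0,1]$, and we call them the *schedule*. Put
$$q=1-p,\qquad L=I-A,\qquad M=I-pL .$$

### B. Quantization and Feedback Model

As in [1], messages are quantized afresh in each slot. We allow a correction $f_t$ before the quantizer and a correction $u_t$ in the update:
$$\hat w_{t+1}=\hat w_t+P_{t+1}\big(A\,\mathcal Q[\hat w_t+f_t]+\varphi x-\hat w_t-u_t\big).$$

**Assumption 1 (Quantization noise).** The quantizer of node $i$ adds an error $n_{i,t}$ in slot $t$. These errors have mean zero and variance one. They are independent of each other and of the schedule.

After normalization, this holds for subtractive dither without overload [15]. The error $\tilde w_t=\hat w_t-w_t$ starts at zero and satisfies
$$\tilde w_{t+1}=\tilde w_t+P_{t+1}\big(-L\tilde w_t+A(f_t+n_t)-u_t\big).\tag{1}$$

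**Definition 1 (Error feedback of radius $R$).** A rule has radius $R$ if $f_{i,t}$ and $u_{i,t}$ are square-integrable functions of

- the node's own errors $n_{i,\tau}$, with $\tau<t$ for $f_{i,t}$ and $\tau\le t$ for $u_{i,t}$;
- the variables $P_{k,\tau}$ with $\tau\le t$ and $\operatorname{dist}(i,k)\le R$.

The optimal noise gain is
$$G_R=\inf_{\text{rules}}\ \liminf_{T\to\infty}\frac1{NT}\sum_{t=1}^T\mathbb E\|\tilde w_t\|^2 .$$

Rules may be nonlinear, time-varying and designed with full knowledge of $A$. QEF is the radius-zero rule $f_t=0$, $u_{i,t}=\alpha_in_{i,t}$. We denote its optimal gain by $G_{\rm QEF}$.

### C. The Gramian

By [1, Lemma 2 and the proof of Remark 7], the Gramian
$$W=\sum_{t\ge0}\mathbb E[\Phi_t^{\rm H}\Phi_t],\qquad \Phi_t=(I-P_tL)\cdots(I-P_1L),$$
satisfies $\|W\|\le[p(1-\|A\|^2)]^{-1}$ and
$$W=I+M^{\rm H}WM+pq\,L^{\rm H}\operatorname{Diag}(W)L.\tag{2}$$
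For real $\psi$, let $g=N^{-1}\operatorname{tr}L^{-1}$.

**Lemma 1 (Gramian and Green function).** If $\psi$ is real and $S$ has zero diagonal, then
$$pq\sum_{t\ge0}\|LM^te_k\|^2\le\frac12,\qquad pW\succeq\frac12L^{-1},\qquad \frac{qg}2\le\frac{pq}N\operatorname{tr}W\le qg+\frac p2 .$$

*Proof.* See Appendix A.

## III. Noise Analysis and Optimal Feedback on General Graphs

### A. Reduction to a Single Error

Fix a node $i$. Let $B$ be the ball of radius $R$ around it, and let $\mathcal F_t$ be generated by the schedule in $B$ up to time $t$. Put $\bar P_{k,t}=P_{k,t}$ for $k\in B$, and $\bar P_{k,t}=p$ otherwise.

A *response* of node $i$ is an $\mathcal F_t$-adapted sequence of vectors with
$$z_0=e_i,\qquad z_{k,t+1}=z_{k,t}-\bar P_{k,t+1}[Lz_t]_k\quad(k\ne i).\tag{3}$$
The entries $z_{i,t}$ for $t\ge1$ are free. They are the corrections that node $i$ sends after a unit error. Define
$$\sigma_k=\sum_{t\ge0}\mathbb E\,|[Lz_t]_k|^2\quad(k\ne i),\qquad J(z)=\sum_{k\ne i}\sum_{t\ge0}\mathbb E|z_{k,t}|^2+pq\sum_{k\notin B}W_{kk}\sigma_k .\tag{4}$$

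**Proposition 1.** Let $J_i$ be the infimum of $J$ over the responses of node $i$. Then $G_R=N^{-1}\sum_iJ_i$.

*Proof.* See Appendix B.

The first term of $J$ is the error that the node can predict. The second is the noise regenerated by updates it cannot observe.

### B. Feedback of Radius Zero

Let $a_i$ be column $i$ of $A$ with entry $i$ deleted. Let $M_{-i}$ be $M$ with row and column $i$ deleted, and put $h^{(i)}(\zeta)=(I-\zeta M_{-i})^{-1}a_i$.

**Theorem 1 (Exact noise floor).** On every graph,
$$G_0=\frac1N\sum_{i}\exp\left\{\frac1{2\pi}\int_{-\pi}^{\pi}\log\sum_{k\ne i}\big(p^2+pqW_{kk}|1-\zeta|^2\big)\,|h^{(i)}_k(\zeta)|^2\,d\theta\right\},\tag{5}$$
where a node with $a_i=0$ contributes zero. A linear time-invariant rule of finite order attains this value. Moreover,
$$F\le G_0\le32F,\qquad F=\frac1N\sum_k\|a_k\|^2\,(p^2+pqW_{kk}).\tag{6}$$

*Proof.* See Appendix C.

For $p=1$ we have $F\le1$, so the gain is bounded over all graphs and poles. For $p<1$, the Gramian stays in the floor however the feedback is designed.

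**Corollary 1 (Regular graphs).** Let $S$ be the adjacency matrix of a $\Delta$-regular graph divided by $\Delta$, and let $0<\psi<1$. Then
$$\frac{\psi^2}{5\Delta}(1+qg)\le G_0\le\frac{48\psi^2}{\Delta}(1+qg),\qquad G_{\rm QEF}\ge\frac{pq}2(g-1).$$

*Proof.* Here $\|a_k\|^2=\psi^2/\Delta$ and $g\ge1$. The bounds on $G_0$ follow from (6), Lemma 1 and $p^2+0.3q\ge1/5$.

For QEF, put $b_i=Ae_i-\alpha_ie_i$ and $\|v\|_*^2=v^{\rm H}L^{-1}v$. The total error energy caused by a unit error at node $i$ is
$$b_i^{\rm H}\big(p^2W+pq\operatorname{Diag}W\big)b_i\ \ge\ \frac p2\|b_i\|_*^2+\frac q2\|\alpha_ie_i\|_*^2\ \ge\ \frac{pq}2\|Ae_i\|_*^2 .$$
The last step is Cauchy–Schwarz. Now average over $i$, using $A^2L^{-1}=L^{-1}-I-A$. ∎

In particular, $G_{\rm QEF}/G_0\ge p\Delta/384$ once $g\ge\max(2,1/q)$.

**Remark 1 (No fixed radius suffices).** By induction in (3), $\mathbb Ez_t$ vanishes beyond distance $t$ from $i$ and equals $p^tA^te_i$ at distance $t$. Keeping only the term $t=R$ in $\sigma_k$ gives
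$$G_R\ge\frac{qp^{2R+1}}N\sum_{\operatorname{dist}(i,k)=R+1}W_{kk}\,\big|[A^{R+1}]_{ki}\big|^2 .$$
In the setting of Corollary 1, $[L^{-1}]_{kk}\ge1/(N(1-\psi))$. So if $p<1$ and the graph is connected with diameter greater than $R$, then $G_R\to\infty$ as $\psi\to1$.

## IV. Noise Analysis and Optimal Feedback on Lattices

We now find how fast the floor falls with $R$. The graph is the torus $\mathbb Z_n^d$, and $S$ is its adjacency matrix divided by $2d$. Fix $0<p<1$, let $\frac12\le\psi<1$, and put $\kappa=1/(1-\psi)$.

In this section and its proofs, $c$ and $C$ are positive constants that depend only on $d$ and $p$. They may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

### A. Broadcast Messages

**Theorem 2 (Power law on tori).** For $1\le R\le cn$,
$$G_R\asymp1+\frac{g}{R^{d+4}} .$$

*Proof.* See Appendix E.

The upper bound comes from a simple rule. The node tracks the change that each observed update makes to the sum of its errors, and subtracts that change over a fixed number of slots.

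Higher-order shaping gains at most a constant factor. Random updates create a left–right imbalance, which a message heard equally on both sides cannot cancel.

### B. Separate Messages on Each Link

To remove that obstruction, let each node of a cycle send separately corrected and quantized messages to its two neighbors. The two error streams are independent, and the node's rule may use both. Let $G_R^{\rm link}$ be the limit of the optimal gain as $n\to\infty$.

**Proposition 2.** The limit exists and equals $2\inf J$. The infimum is over responses of node $0$ on the half-line $\{0,1,2,\dots\}$, with $L$ and $W$ taken from $\mathbb Z$. Moreover, $pqW_{kk}\asymp\sqrt\kappa$.

*Proof.* See Appendix F.

**Theorem 3 (Quasi-polynomial law on the cycle).** For all $R\ge1$,
$$c\left(1+\sqrt\kappa\,e^{-C\log^2(2R)}\right)\le G_R^{\rm link}\le C\left(1+\sqrt\kappa\,e^{-c\log^2(2R)}\right).$$

*Proof.* See Appendix G.

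The node now controls the whole boundary of the region its error enters, yet it cannot confine the error exponentially. The proof shows that, for any rule, the energy $\sigma_k$ falls by at most a fixed power of $k$ between the dyadic distances $k$ and $2k$. Multiplying these factors over all scales gives the exponent $\log^2R$.

## V. Worked Examples

### A. Two Nodes

For a single edge of weight one and real $\psi$, equation (2) gives $W=I/[p(1-\psi^2)]$. The best QEF coefficient is zero, so $G_{\rm QEF}=\psi^2/(1-\psi^2)$ for every $p$. Formula (5) becomes
$$G_0=\frac{\psi^2}4\left(p+\sqrt{p^2+\frac{4q}{1-\psi^2}}\right)^2 .$$
For $\psi^2=0.999$ these formulas give the following values.

| $p$ | 1 | 0.99 | 0.9 | 0.75 | 0.25 |
|---|---|---|---|---|---|
| $G_{\rm QEF}$ | 999 | 999 | 999 | 999 | 999 |
| $G_0$ | 1.0 | 13.6 | 109 | 262 | 756 |

Skipping one update in a hundred raises the best attainable floor by more than 11 dB.

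### B. The Radius Needed for Bounded Noise

As $n\to\infty$, the standard lattice Green function estimates give $g\asymp\sqrt\kappa$ for $d=1$, $g\asymp\log\kappa$ for $d=2$, and $g\asymp1$ for $d\ge3$. Fix a sufficiently large target gain. Theorems 1–3 then give the least radius that meets it as $\kappa\to\infty$.

| Network | Least radius |
|---|---|
| Cycle, broadcast | $\Theta(\kappa^{1/10})$ |
| Cycle, separate link messages | $\exp\Theta(\sqrt{\log\kappa})$ |
| Two-dimensional torus, broadcast | $\Theta((\log\kappa)^{1/6})$ |
| Torus with $d\ge3$, broadcast | $0$ |

## VI. Conclusion

Random asynchronous updates leave a noise floor, governed by the Green function, that local error feedback cannot remove. We found this floor exactly at radius zero and determined its decay with the observation radius on lattices.

The lower bounds concern error feedback in recursion (1). They do not cover protocols that change the recursion, such as synchronizers. The constant in the exponent of Theorem 3 remains open.

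## Appendix: Mathematical Proofs

### A. Proof of Lemma 1

Since $0\prec L\prec2I$, we have $q(2I-pL)^{-1}\preceq I/2$. Also $I-M^2=pL(2I-pL)$. Hence
$$pq\sum_t\|LM^te_k\|^2=q\,[L(2I-pL)^{-1}]_{kk}\le L_{kk}/2=1/2,$$
and
$$p(I-M^2)^{-1}=\tfrac12L^{-1}+\tfrac p2(2I-pL)^{-1}.$$
Iterating (2) gives
$$W=(I-M^2)^{-1}+pq\sum_tM^tL\operatorname{Diag}(W)LM^t.$$
The last sum, with its factor $pq$, is positive semidefinite and has trace at most $\frac12\operatorname{tr}W$. Thus $W\succeq(I-M^2)^{-1}$ and $\operatorname{tr}W\le2\operatorname{tr}(I-M^2)^{-1}$. The remaining claims follow. ∎

### B. Proof of Proposition 1

*1) One error.* Consider
$$v_0=0,\qquad v_{t+1}=v_t+P_{t+1}r_t,\qquad r_t=-Lv_t+f_tAe_i-u_te_i,\tag{7}$$
where $f_t,u_t$ are now $\mathcal F_t$-measurable scalars and $f_0=1$. We claim that the infimum of $\sum_t\mathbb E\|v_t\|^2$ is $J_i$.

Let $\bar v_t$ and $\bar r_t$ be the conditional means given $\mathcal F_t$. Then $\bar v_{t+1}=\bar v_t+\bar P_{t+1}\bar r_t$. The vector $z_t=\bar v_t+f_te_i$ satisfies $\bar r_{k,t}=-[Lz_t]_k$ for $k\ne i$, so $z$ is a response.

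The remainder $\epsilon_t=v_t-\bar v_t$ obeys
$$\epsilon_{t+1}=(I-P_{t+1}L)\epsilon_t+(P_{t+1}-\bar P_{t+1})\bar r_t .$$
The two terms are uncorrelated, because $\mathbb E[\epsilon_t\bar r_t^{\rm H}]=0$ and $P_{t+1}$ is independent of the past. The second has diagonal covariance, with entries $pq\,\mathbb E|\bar r_{k,t}|^2$ outside $B$ and zero inside. By the definition of $W$,
$$\sum_t\mathbb E\|\epsilon_t\|^2=pq\sum_{k\notin B}W_{kk}\sigma_k,\qquad\text{so}\qquad\sum_t\mathbb E\|v_t\|^2=J(z)+\sum_t\mathbb E|\bar v_{i,t}|^2 .$$
Every response arises with $\bar v_{i,t}=0$, by taking $f_t=z_{i,t}$ and $u_t=[Az_t]_i$. This proves the claim.

*2) Achievability.* Let node $i$ start a time-shifted copy of these controls after each error $n_{i,\tau}$, scale it by that error, and add the copies. The errors are uncorrelated and independent of the schedule. Therefore $\mathbb E\|\tilde w_t\|^2$ increases to the sum of the $N$ response costs.

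*3) Converse.* For an arbitrary rule, put
$$v^{i,\tau}_t=\mathbb E[\tilde w_{\tau+t}\,n_{i,\tau}^*\mid\text{schedule}].$$
Given the schedule, the corrections of all other nodes are independent of $n_{i,\tau}$, and so is $f_{i,\tau}$. Hence, once the schedule up to time $\tau$ is fixed, $v^{i,\tau}$ solves (7) for some admissible controls.

Let $J_i^H$ be the minimum of $\sum_{t\le H}\mathbb E\|v_t\|^2$ in (7). Bessel's inequality, applied conditionally on the schedule, gives
$$\sum_{t\le T}\mathbb E\|\tilde w_t\|^2\ge(T-H)\sum_iJ_i^H .$$

It remains to show that $J_i^H\to J_i$. Each $v_t$ is a function of finitely many Bernoulli variables, so it lies in a finite-dimensional space. The constraint linking $v_t$ to $v_{t+1}$ is affine, hence closed. The finite-horizon minimizers have cost at most $J_i<\infty$, so a diagonal subsequence converges to a feasible trajectory. Its cost is at most $\lim_HJ_i^H$. ∎

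### C. Proof of Theorem 1

When $R=0$, the coefficients in (3) are deterministic. Replacing a response by its mean does not increase $J$, so we may take it deterministic. If $a_i=0$, then $J_i=0$. Otherwise, finite cost and (3) force $\mu(\zeta)=\sum_tz_{i,t}\zeta^t$ to have finite norm.

For $k\ne i$, the generating function of $z_{k,t}$ is $p\zeta\mu h^{(i)}_k$, and that of $-[Lz_t]_k$ is $(1-\zeta)\mu h_k^{(i)}$. Hence
$$J=\frac1{2\pi}\int|\mu|^2\,\Psi_i\,d\theta,\qquad\mu(0)=1,$$
where $\Psi_i$ is the sum inside the logarithm in (5).

The function $\Psi_i$ is rational and positive on the circle. By the Fejér–Riesz theorem, $\Psi_i=|\phi|^2$ there, for a rational $\phi$ with no zeros or poles in the closed disk. Thus $J=\|\mu\phi\|^2\ge|\phi(0)|^2$, with equality for the rational filter $\mu=\phi(0)/\phi$. Since $\log|\phi|$ is harmonic, this proves (5).

For the lower bound in (6), keep only the terms $z_{k,1}=pA_{ki}$ and $[Lz_0]_k=-A_{ki}$ in (4), and sum over $i$.

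For the upper bound, let $K(\zeta)=(I-\zeta M)^{-1}$. Block elimination gives $K_{ki}=p\zeta h^{(i)}_kK_{ii}$ for $k\ne i$. Since $K$ is symmetric,
$$h^{(i)}_kK_{ii}=h^{(k)}_iK_{kk}.$$

The matrices $M$ and $M_{-k}$ are normal, with spectra on one line through $q$. Let this line meet the unit circle at $\omega_1$ and $\omega_2$. For $|\zeta|=1$, the distance from $\zeta^{-1}$ to the line is
$$\delta=\tfrac12|1-\omega_1\zeta|\,|1-\omega_2\zeta|,$$
by the formula for the height of an inscribed triangle. So $|K_{kk}|\le1/\delta$ and $\|h^{(k)}\|\le\|a_k\|/\delta$.

Choose $\mu_i=(1-\omega_1\zeta)^2(1-\omega_2\zeta)^2K_{ii}$. Then $\mu_i(0)=1$ and
$$\sum_{i\ne k}|\mu_ih_k^{(i)}|^2=16\,\delta^4|K_{kk}|^2\|h^{(k)}\|^2\le16\|a_k\|^2 .$$
The mean of $|1-\zeta|^2$ is $2$, which gives $G_0\le32F$. ∎

### D. A Lemma for Theorems 2 and 3

Let $\psi$ be real and let the source node be $0$. We may take responses real. Put
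$$\xi_{k,t+1}=-(P_{k,t+1}-p)[Lz_t]_k\quad(k\in B\setminus\{0\}),$$
and $\xi_{k,t}=0$ outside $B$. Then (3) reads
$$z_{j,t+1}=[Mz_t]_j+\xi_{j,t+1}\quad(j\ne0).\tag{8}$$
The variables $\xi_{k,t}$ are mutually orthogonal and have conditional mean zero given $\mathcal F_{t-1}$. For $k\in B\setminus\{0\}$ they satisfy $\sum_t\mathbb E\xi_{k,t}^2=pq\,\sigma_k$.

A *template for $k$* is a deterministic sequence $(y_t)_{t\ge0}$ such that $y_{j,0}=\mathbf 1\{j=k\}$ and $y_{j,t+1}=[My_t]_j$ for all $j\ne0$. For $k=0$ we also require $y_{0,0}=1$.

**Lemma 2.**

(i) For any response and any $\tau$ with $\mathbb E\xi_{k,\tau}^2>0$, the sequence $y^{(\tau)}_t=\mathbb E[z_{\tau+t}\xi_{k,\tau}]/\mathbb E\xi_{k,\tau}^2$ is a template for $k$. Summing over such $\tau$,
$$\sigma_j\ge\sum_\tau\mathbb E\xi_{k,\tau}^2\sum_t[Ly_t^{(\tau)}]_j^2 .$$

(ii) Given templates $y^k$ for $k\in B$, put $T_{jk}=pq\sum_t[Ly^k_t]_j^2$ and $\sigma_0=1/(pq)$. There is a response with
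$$\sigma_j=\sum_{k\in B}T_{jk}\sigma_k\quad(j\ne0),$$
whose first term in (4) is $pq\sum_{k\in B}\sigma_k\sum_{j\ne0}\sum_t(y^k_{j,t})^2$.

(iii) In (ii), suppose that positive weights satisfy $\sum_{j\ne0}T_{jk}V_j\le\frac23V_k$ for all $k\in B\setminus\{0\}$. Then
$$\sum_{j\ne0}\sigma_jV_j\le3\sigma_0\sum_{j\ne0}T_{j0}V_j .$$

*Proof.* For (i), correlate (8) with $\xi_{k,\tau}$ and apply Bessel's inequality.

For (ii), define recursively
$$z_t=y_t^0+\sum_{k\in B\setminus\{0\}}\sum_{\tau=1}^t\xi_{k,\tau}\,y^k_{t-\tau}.$$
This sequence is adapted and satisfies (8). Orthogonality gives both identities.

For (iii), truncate the sums defining $\sigma_j$, $j\ne0$, at a finite time. The truncated sums are finite, vanish for all but finitely many $j$, and satisfy the relation in (ii) with "$\le$". Multiply by $V_j$, sum, rearrange, and remove the truncation. ∎

### E. Proof of Theorem 2

All nodes are equivalent, so $G_R=J_0$, and Lemma 1 gives $pqW_{kk}\asymp g$. Write $|j|$ for the distance from $j$ to $0$. The Fourier symbol of $L$ is
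$$\ell(\vartheta)=1-\frac\psi d\sum_{a=1}^d\cos\vartheta_a\asymp\kappa^{-1}+|\vartheta|^2,\qquad\vartheta\in[-\pi,\pi]^d .$$
Since $p<1$, we have $|1-p\ell|\le e^{-c\ell}$.

*1) Lower bound.* The first step of (3) gives $J\ge c$. Let $k=(1,0,\dots,0)$. Then $\mathbb E\xi_{k,1}^2\ge c$, and Lemma 2(i) provides a template $y=y^{(1)}$.

Put $\delta_{j,t}=y_{j,t}-y_{-j,t}$. The free entry at node $0$ cancels by symmetry, so $\delta_t=M^t(e_k-e_{-k})$ for every response. Also $pL\delta_t=\delta_t-\delta_{t+1}$, and $\delta_0$ vanishes outside $B$. By Lemma 2(i) and Cauchy–Schwarz, for every integer $H\ge1$,
$$\sum_{j\notin B}\sigma_j\ge c\sum_{j\notin B}\sum_{t<H}[L\delta_t]_j^2\ge\frac cH\sum_{j\notin B}\delta_{j,H}^2 .$$

The Fourier transform of $\delta_H$ has modulus $2|\sin\vartheta_1|\,|1-p\ell|^H$. Suppose $C\le H\le\min(\kappa,cn^2)$. Parseval's identity, restricted to $|\vartheta|\le H^{-1/2}$, and Fourier inversion give respectively
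$$\|\delta_H\|^2\ge cH^{-1-d/2},\qquad\max_j\delta_{j,H}^2\le CH^{-1-d}.$$

Take $H=KR^2$ with a large integer constant $K$. Since $|B|\le CR^d$, at least half of $\|\delta_H\|^2$ lies outside $B$. So $\sum_{j\notin B}\sigma_j\ge cR^{-d-4}$ whenever $KR^2\le\kappa$ and $R\le cn$.

If $KR^2>\kappa$, then $gR^{-d-4}\le K$ because $g\le\kappa$. In that case $J\ge c$ suffices.

*2) A kernel estimate.* Let $b$ be $Le_0$, or $e_k-e_0$ with $|k|=1$. We claim that
$$\sum_t\|M^tb\|^2\le C,\qquad\sum_t[LM^tb]_j^2\le C(1+|j|)^{-2d-4}.\tag{9}$$
The first bound follows from $|\hat b|^2\le C\ell$.

For the second, work first on $\mathbb Z^d$. We have $|\hat b|+|\nabla\ell|\le C\ell^{1/2}$, and the derivatives of $\hat b$ and $\ell$ of each order are bounded. By Leibniz's rule, each derivative of order $a\le d+3$ of $\ell\hat b(1-p\ell)^t$ is at most
$$C(1+t)^{(a-3)/2}e^{-ct|\vartheta|^2}.$$
Integrating by parts $0$ and $d+3$ times yields
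$$|[LM^tb]_j|\le C\big(\sqrt{1+t}+|j|\big)^{-d-3}.$$
The $\ell^2$ norm in $t$ is therefore at most $C(1+|j|)^{-d-2}$. Summing this over the lifts of a torus point changes only the constant, which proves (9).

*3) Upper bound.* Put $\phi_t=M^te_0$ for $t\ge0$, and $\phi_t=0$ for $t<0$. Use the templates
$$y^0_t=\phi_t-\phi_{t-1},\qquad y^k_t=M^te_k-\frac1m\sum_{\tau=0}^{m-1}\phi_{t-\tau}\quad(k\ne0).$$
Since $\sum_t\ell\,|1-p\ell|^t\le C$, Young's convolution inequality and Lemma 1 give, for $k\ne0$,
$$\sum_jT_{jk}\le\big(2^{-1/2}+Cm^{-1/2}\big)^2.$$
Fix $m$ so that this is at most $2/3$. By (9), $T_{j0}\le C|j|^{-2d-4}$. Lemma 2(iii) with $V_j=1$ then gives $\sum_j\sigma_j\le C$.

The template $y^k$ equals $M^t(e_k-e_0)$ plus a combination of delayed copies of $y^0$ with total weight at most $m$. Split $e_k-e_0$ into $|k|$ differences along a shortest path. By (9),
$$\sum_t\|y^k_t\|^2\le C|k|^2,\qquad T_{jk}\le C|k|^2(|j|-|k|)^{-2d-4}\quad(|j|>|k|).$$

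Let $\Lambda(\rho)=\sum_{|j|>\rho}\sigma_j$, and define $\gamma$ by $\gamma^{d+4}=5/4$. Split the sum in Lemma 2(ii) at $|k|=\rho/\gamma$. For $\rho\ge1$ this gives
$$\Lambda(\rho)\le\frac23\Lambda(\rho/\gamma)+C\rho^{-d-4}\Big(1+\sum_{0<|k|\le\rho}|k|^2\sigma_k\Big).$$

The bracket is at most $C\rho^2$. Since $\frac23\gamma^{d+4}<1$, iteration gives $\Lambda(\rho)\le C\rho^{-d-2}$. As $d\ge1$, it follows that $\sum_k|k|^2\sigma_k\le C$. The bracket is thus bounded, and a second iteration gives $\Lambda(\rho)\le C\rho^{-d-4}$.

The first term of $J$ is at most $C(1+\sum_k|k|^2\sigma_k)\le C$. The second is at most $Cg\Lambda(R)\le CgR^{-d-4}$. ∎

### F. Proof of Proposition 2

Apply Appendix B to each of a node's two error streams. For an error on the link from $0$ to $1$, the term $f_tAe_i$ in (7) becomes $\frac\psi2(f_t^+e_1+f_t^-e_{-1})$, with $f^+_0=1$ and $f_0^-=0$.

On $\mathbb Z$, the conditional means at nodes $j\ge1$, together with $z_{0,t}=\bar v_{0,t}+f^+_t$, form a half-line response. The cost is at least $J(z)$. Equality holds for $f^-=0$ and $u_t=\frac\psi2z_{1,t}$.

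For each horizon $H$, the problems on $\mathbb Z$ and on a sufficiently long cycle coincide. Since $J^H\to J$ on $\mathbb Z$, the lower limit of the cycle optimum is at least the optimum on $\mathbb Z$.

Conversely, use a finite-cost control from $\mathbb Z$ on the cycle and switch it off at time $H$. The remaining cost is at most $\|W\|\,\mathbb E\|v_H\|^2$. This tends to zero as $H\to\infty$, because $\|W\|$ is bounded uniformly in $n$.

The entries $W_{kk}$ converge in the same way. Finally, $g\to(1-\psi^2)^{-1/2}\asymp\sqrt\kappa$, and Lemma 1 applies. ∎

### G. Proof of Theorem 3

*1) Templates on the half-line.* Put $\omega=(\zeta^{-1}-q)/(p\psi)$, so that $|\omega|>1$ for $0<|\zeta|\le1$. Let $\chi$ be the root of $\chi+\chi^{-1}=2\omega$ with $|\chi|<1$, and put
$$\Gamma=(1-q\zeta-p\psi\zeta\chi)^{-1}.$$
Both functions are analytic on the closed disk. Moreover $\chi(0)=0$, $\Gamma(0)=1$, and $\Gamma$ has no zeros there.

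The generating functions $y_j(\zeta)=\sum_ty_{j,t}\zeta^t$ of a template for $k$ satisfy
$$(1-q\zeta)y_j-\tfrac{p\psi\zeta}2(y_{j-1}+y_{j+1})=\mathbf 1\{j=k\}\quad(j\ge1).$$
They are determined by $y_0(\zeta)$. So the templates are exactly
$$y_j=\Gamma\big(\chi^{|j-k|}+U\chi^j\big),\tag{10}$$
where $U$ is any real power series, with $U(0)=0$ if $k=0$. For $j\ge1$,
$$-p\zeta\,[Ly]_j=(1-\zeta)y_j-\mathbf 1\{j=k\}.\tag{11}$$

On the circle, let $s=(|\theta|+\kappa^{-1})^{1/2}$. Then
$$e^{-Cs}\le|\chi|\le e^{-cs},\qquad|1-\chi|\le Cs,\qquad|\Gamma|\asymp1/s.\tag{12}$$
To see this, note that $|\omega-1|\asymp s^2$ and $|\omega+1|\asymp1$. Write $\chi=e^{-a-\mathrm ib}$. Then $|\omega^2-1|=\sinh^2a+\sin^2b$, while $|\omega|\ge1$ gives $\sin^2b\le\sinh^2a$. Hence $a\asymp s$. The other two bounds follow from $(1-\chi)^2=2\chi(\omega-1)$ and $|\Gamma|^{-1}=p\psi|\omega^2-1|^{1/2}$.

*2) Lower bound.* We always have $J\ge c$, which settles the case $R>\sqrt\kappa$. Assume $R\le\sqrt\kappa$ and $J<\infty$. Then every $\sigma_j$ is finite by (3), and positive by the argument of Remark 1. Also $\sigma_1\ge\psi^2/4$.

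For powers of two $k\le R$, put $b_k=\log(\sigma_k/\sigma_{2k})$. We will show that
$$b_k\le K\log(2k)\tag{13}$$
for a constant $K$. Summing (13) up to the largest such $k$ gives $\sigma_{2k}\ge ce^{-C\log^2(2R)}$ with $2k>R$. By Proposition 2, this proves the lower bound.

Fix such a $k$. In Lemma 2(i), divide by $\sigma_j$ and add the inequalities for $j=k/2,\,k,\,2k$, omitting $k/2$ when $k=1$. The weights $\mathbb E\xi_{k,\tau}^2$ sum to $pq\sigma_k$. By (11), some single template therefore satisfies
$$\|h_j\|^2\le C\sigma_j/\sigma_k,\qquad h_j:=(1-\zeta)y_j,$$
for all these $j$.

Put $Y=y_k/\Gamma$. Since $h_k$ has finite norm and $h_k(0)=1$, Jensen's inequality for analytic functions gives $\int\log|h_k|\,d\theta\ge0$. The logarithms of $|1-\zeta|$ and $|\Gamma|$ integrate to zero. Hence
$$\int_{-\pi}^\pi\log|Y|\,d\theta\ge0.\tag{14}$$

By (10), $y_{2k}=\Gamma\chi^kY$ and, for $k\ge2$, $Y=1-\chi^k+\chi^{k/2}y_{k/2}/\Gamma$. With (12), we obtain three bounds:
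$$|Y|\le\frac{C|h_{2k}|\,e^{Cks}}{|\theta|},\qquad|Y|\le\frac{C|h_k|}{|\theta|},\qquad|Y|\le1+e^{-cks}\Big(1+\frac{C|h_{k/2}|}{|\theta|}\Big).\tag{15}$$
The first bound, (14) and concavity of the logarithm give $b_k\le C_0k$ for a constant $C_0$. Thus (13) holds for $k=1$ when $K$ is large.

Suppose that $k\ge2$ is the first power of two violating (13). With $X=K\log(2k)$, we have $b_{k/2}\le X<b_k\le C_0k$. Put
$$\theta_1=(\varepsilon X/k)^2,\qquad\theta_2=\big(X/(\varepsilon k)\big)^2 .$$
We choose $\varepsilon$ small, depending only on $p$, and then $K$ large. In particular $k^{-2}\le\theta_1\le1$. Split the integral (14) into three bands.

- On $|\theta|\le\theta_1$ we have $ks\le\varepsilon X+1$, and $\|h_{2k}\|^2\le Ce^{-X}$. The first bound in (15) and concavity give a contribution of at most
$$2\theta_1\big(C\log(2k)+C\varepsilon X-X/2\big)\le-\theta_1X/4 .$$
- On $\theta_1<|\theta|\le\min(\theta_2,\pi)$, use the second bound and $\log|h_k|\le\frac12\log(1+|h_k|^2)$. By concavity, the contribution is at most $C\theta_2\log(2k)$.
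- On $|\theta|>\theta_2$ we have $ks\ge X/\varepsilon$, and $\|h_{k/2}\|^2\le Ce^{X}$. The third bound gives a contribution of at most $Ce^{-cX/\varepsilon}k^2e^{X/2}\le k^{-2}$.

Adding these and multiplying by $k^2$ yields
$$0\le-\frac{\varepsilon^2X^3}4+\frac{CX^3}{\varepsilon^2K}+1 .$$
This is false for large $K$, which proves (13).

*3) Upper bound: the templates.* Let $\langle k\rangle=\max(k,k_0)$, where $k_0$ is a large integer chosen last. For $k\ge0$ and a new small constant $\varepsilon$, put
$$m=2\langle k\rangle,\qquad\nu=\lceil\varepsilon\log m\rceil,\qquad\eta=\chi^{\lceil m/\nu\rceil}.$$
Define $Y_k=Q\,\Pi$, where
$$Q=\sum_{a=0}^{\nu-1}\binom{2\nu-1}a\eta^a(1-\eta)^{2\nu-1-a},\qquad\Pi=\prod_{r\ge0}\big(1-\chi^{2^rm}\big).$$
By the binomial theorem, $1-Q$ is divisible by $\eta^\nu$, and
$$|Q|\le8^\nu|1-\eta|^\nu,\qquad|1-Q|\le8^\nu|\chi|^m.$$

Write $x=ms$. By (12), $|1-\eta|\le\min(2,Cx/\nu)$. The $r$-th factor of $\Pi$ has modulus at most $\min(C2^rx,\,1+e^{-c2^rx})$. Using the first estimate while it is below one, and the second afterwards, gives
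$$|\Pi|\le Ce^{-c\log_+^2(1/x)}.$$

We also have $|1-\Pi|\le C|\chi|^m$. For $x\ge1$ this follows from $|1-\Pi|\le|\chi|^m/(1-|\chi|^m)$, and for $x\le1$ from $|\chi|^m\ge c$. Altogether,
$$|Y_k|\le C^\nu\min(1,x/\nu)^\nu\,e^{-c\log_+^2(1/x)},\qquad|1-Y_k|\le C^\nu|\chi|^m.\tag{16}$$

Use the template (10) with $U=(Y_k-1)/\chi^k$, which is a power series vanishing at zero. Then $y_j=\Gamma Y_k\chi^{j-k}$ for $j\ge k$.

*4) Upper bound: the loop gain.* We use the estimate $\int s^2e^{-csD}d\theta\le CD^{-4}$ for $D>0$.

The term $\Gamma\chi^{|j-k|}$ in (10) is the generating function of $[M^te_k]_j$ on $\mathbb Z$. The first bound of Lemma 1 applies to it, with the same proof. The other term satisfies $|U\chi^j|\le C^\nu|\chi|^{j+m/2}$. By (11) and (12),
$$\sum_{j\ge1}T_{jk}\le\big(2^{-1/2}+C^\nu m^{-3/2}\big)^2.\tag{17}$$

For $j=k+D$ with $D\ge1$, put $\rho=\log_+(D/m)$. We have
$$\sup_s\ \min(1,ms/\nu)^{2\nu}e^{-csD}\le C^\nu e^{-2\nu\rho},\qquad\sup_x\ e^{-c\log_+^2(1/x)-cxD/m}\le Ce^{-c'\rho^2},$$
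with $c'>0$ depending only on $p$. The first follows by maximizing $s^{2\nu}e^{-csD}$, and the second by splitting at $x=e^{-\rho/2}$. Divide the exponential decay of $|\chi|^{2D}$ into three equal factors. Then (16) gives
$$T_{jk}\le C\int s^2|Y_k|^2|\chi|^{2D}d\theta\le C^\nu D^{-4}e^{-2\nu\rho-c'\rho^2}.\tag{18}$$

The bases of the factors $C^\nu$ do not depend on $\varepsilon$. Fix $\varepsilon$ so that each such factor, here and in step 5, is at most $Cm^{1/2}$.

Let $V_j=\exp(\beta\log^2\langle j\rangle)$. Since $\langle j\rangle\le e^{\rho+2}\langle k\rangle$, a sufficiently small constant $\beta>0$ gives
$$V_j/V_k\le e^{\beta(\rho+2)(2\log m+\rho+2)}\le Cm^{1/2}e^{2\nu\rho+c'\rho^2}.$$
Together with (18), this yields
$$\sum_{j>k+\sqrt m}T_{jk}V_j/V_k\le Cm\sum_{D>\sqrt m}D^{-4}\le Cm^{-1/2}.$$

For $j\le k+\sqrt m$, we have $V_j/V_k\le1+o(1)$ as $k_0\to\infty$, uniformly in $k$. By (17), a sufficiently large constant $k_0$ therefore gives $\sum_jT_{jk}V_j\le\frac23V_k$ for all $k\ge0$. Lemma 2(iii) now yields
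$$\sum_j\sigma_jV_j\le C,\qquad\text{and hence}\qquad\sum_{j>R}\sigma_j\le Ce^{-\beta\log^2R}.$$

*5) Upper bound: the first term of $J$.* We claim that
$$|y_j|\le C^\nu m\,e^{-cs\max(j-k,0)}.$$
For $j\ge k$, use $|Y_k|\le C^\nu ms$. For $j<k$ and $ms\ge1$, use (10) and $|\Gamma|\le Cm$. For $j<k$ and $ms\le1$, use (12) and
$$y_j=\Gamma\chi^{j-k}\big(\chi^{2(k-j)}-1+Y_k\big).$$

Consequently,
$$\sum_{j\ge1}\|y_j\|^2\le C^\nu m^2\int(m+1/s)\,d\theta\le Cm^4\le CV_k .$$
By Lemma 2(ii), the first term of $J$ is at most $C\sum_k\sigma_kV_k\le C$. Therefore $J\le C\big(1+\sqrt\kappa\,e^{-\beta\log^2R}\big)$, and Proposition 2 completes the proof. ∎
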